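\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\veps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Inverse iteration with variable shifts for\\
phase-invariant eigenvector nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Hermitian matrix or operator $A(v)$ that depends smoothly on
$v$ and is unchanged when $v$ is multiplied by a nonzero complex number.
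We study the inverse iteration of Jarlebring, Kvaal and Michiels for
$A(v)v=\lambda v$. The existing local theory treats a fixed shift and
gives a convergence factor that tends to zero as the shift approaches
the eigenvalue. For eigenvectors that are nondegenerate up to phase, we
prove an error expansion that is uniform in the shift, up to and
including the eigenvalue. It contains an additional first-order term.
At a local energy minimizer that is nondegenerate up to phase, we deduce
that Rayleigh quotient shifts give local convergence with factor at most
$(\kappa-1)^2/(\kappa^2+1)$, where $\kappa\ge1$ measures how far the
Hessian is from being complex-linear. If $\kappa>1$ this factor is
attained (for operators, under a compactness condition), so the
worst-case convergence is only linear. For the Gross--Pitaevskii
equation on a bounded planar domain with interaction strength $b>0$,
every such minimizer has $\kappa\ge1+3b/(8\pi)$. Subtracting the
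residual norm from the Rayleigh quotient gives local quadratic
convergence at every eigenvector that is nondegenerate up to phase.
\end{abstract}

\section{Introduction}
Let $A(v)$ be a Hermitian matrix or operator that depends on a nonzero
complex vector $v$, and suppose that
\begin{equation}\label{eq:inv}
 A(\alpha v)=A(v)\quad\text{for all }\alpha\in\CC\setminus\{0\}.
\end{equation}
We are interested in the eigenpairs $(\lambda_*,v_*)$ of
\begin{equation}\label{eq:nepv}
 A(v)v=\lambda v .
\end{equation}
The standard example is the Gross--Pitaevskii equation (GPE) for a
rotating condensate. We assume that $F(v):=A(v)v$ is twice continuously
differentiable over the reals. Its Jacobian $J(v):=F'(v)$ is real-linear,
but usually not complex-linear. The subject of this paper is the iteration
\begin{equation}\label{eq:iter}
 v_{k+1}=\alpha_k\,(J(v_k)-\sigma_kI)^{-1}v_k ,
\end{equation}
where $\sigma_k\in\RR$ is a shift and $\alpha_k\in\RR$ normalizes the
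result. Natural shifts are built from the Rayleigh quotient and the
residual,
\[
 p(v):=\frac{(F(v),v)}{(v,v)},\qquad r(v):=F(v)-p(v)v .
\]

The iteration was introduced by Jarlebring, Kvaal and Michiels
\cite{JKM}. Their main theorem is a first-order expansion of the error
for real problems and a fixed shift $\sigma\ne\lambda_*$. When
$\lambda_*$ is a simple eigenvalue of $J(v_*)$, it leads to the
convergence factor
\begin{equation}\label{eq:gamma}
 \gamma=\frac{|\lambda_*-\sigma|}{|\mu_2-\sigma|},
\end{equation}
where $\mu_2$ is nearest to $\sigma$ among the other eigenvalues of
$J(v_*)$ \cite[Theorem~3.1 and Corollary~3.2]{JKM}. Altmann, Henning and
Peterseim \cite{AHP} extended this result to Hilbert spaces. Under
\eqref{eq:inv} the eigenvalue is never simple, because $iv_*$ is a second
eigenvector. This obstacle was recently removed by Henning and Huynh
\cite[Theorem~3.4]{HH}, whose work is the closest to ours. They obtain
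the factor \eqref{eq:gamma} for ground states that are nondegenerate up
to phase.

In all these results the shift is fixed, and the constants and
neighborhoods depend on it. They therefore do not describe what happens
when $\sigma_k\to\lambda_*$. Formula \eqref{eq:gamma} suggests
superlinear convergence, and convergence beyond the linear rate is
reported in \cite{AHP} for experiments with Rayleigh-type shifts. We
show that for phase-invariant problems this suggestion is false in
general, and we determine what replaces it. Table~\ref{tbl} gives an
overview. The terms \emph{regular} and \emph{definite} are defined in
Section~\ref{sec:prelim}. The first means nondegenerate up to phase. The
second holds at local energy minimizers that are nondegenerate up to phase.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
 & Shift $\sigma_k$ & Eigenpair & Local behavior\\ \hline
Section~\ref{sec:exp} & any shift near $\lambda_*$ & regular
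 & expansion \eqref{eq:introexp}\\
Section~\ref{sec:order} & $p(v_k)-\|r(v_k)\|^a$, $0<a<2$ & regular
 & order $\min(1+a,3-a)$\\
Section~\ref{sec:rqi} & $p(v_k)$ & definite
 & factor at most \eqref{eq:Gamma}
\end{tabular}
\caption{The shift strategies covered by the analysis.}\label{tbl}
\end{table}

In Section~\ref{sec:local} we prove that the error $e_k$, measured
modulo phase, satisfies
\begin{equation}\label{eq:introexp}
 e_{k+1}=(\lambda_*-\sigma_k)G_{\sigma_k}e_k
 +\chi_k\,(iG_{\sigma_k}-G_{\sigma_k}i)He_k+O(\|e_k\|^2)
\end{equation}
in every well-defined step. Here $H$ is the compression of
$J(v_*)-\lambda_*I$ to the orthogonal complement of $\CC v_*$,
$G_\sigma=(H+(\lambda_*-\sigma)I)^{-1}$, and $\chi_k$ is an explicit
scalar with $|\chi_k|\le1$. The remainder is uniform on compact sets of
shifts for which $G_\sigma$ exists. The first term is the known one. The
second is negligible for a fixed shift $\sigma\neq\lambda_*$, but it can
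dominate near the Rayleigh quotient. It is of second order for
$\sigma_k=p(v_k)-\|r(v_k)\|$. This choice gives quadratic convergence at
every regular eigenpair, including excited states and problems that do
not come from an energy.

In Section~\ref{sec:rqi} we take $\sigma_k=p(v_k)$. At a definite
eigenpair the iteration is locally convergent with factor at most
\begin{equation}\label{eq:Gamma}
 \Gamma:=\frac{(\kappa-1)^2}{\kappa^2+1},\qquad
 \kappa:=\sup_{\xi\ne0}\frac{\ip{H\xi}{\xi}}{\ip{H(i\xi)}{i\xi}} .
\end{equation}
Suppose that $\kappa>1$ and that $Hi-iH$ is compact, as it always is for
matrices. Then every number in $(0,\Gamma]$ is the exact convergence
factor for some starting vector. If the maximizing direction in
\eqref{eq:Gamma} is also unique, the convergence is only linear for an
open set of starting vectors. An example shows that the iteration can be
unstable at a regular eigenpair that is not definite. In
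Section~\ref{sec:gpe} we verify compactness and $\kappa>1$ at all
definite eigenpairs of the repulsive GPE on a bounded domain. In two
dimensions we bound $\kappa$ from below, independently of the domain,
the trap and the rotation speed.

Several of the ideas have precedents. Newton's method at singular
solutions was analyzed through a limiting homogeneous map by Griewank
\cite{Gr}, and its failure near nonisolated minima is discussed in
\cite{RB}. Regularization by the residual norm is familiar from convex
optimization \cite{LFQY} and pseudo-transient continuation \cite{KK}.
Quadratic convergence is known for other algorithms for \eqref{eq:nepv}.
These include the implicit method of \cite{JU}, under a nonsingularity
assumption, and Newton methods that remove the symmetry from the linear
system \cite{APS,LWB}. Our results concern the unmodified iteration
\eqref{eq:iter}. To our knowledge, the second term in
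\eqref{eq:introexp} and the factor \eqref{eq:Gamma} are new.

We use the following notation. Let $V\subset L$ be complex Hilbert spaces
of dimension at least two, with a dense and continuous embedding. The
inner product $(\cdot,\cdot)$ of $L$ is linear in its first argument. It
extends to $V'\times V$, where $V'\supset L$ is the antidual of $V$, and
we set $\ip{\cdot}{\cdot}:=\re(\cdot,\cdot)$. The map $F$ goes from
$V\setminus\{0\}$ to $V'$. We write $\|\cdot\|$ for the norm of $V$ in the
case of errors, and for that of $V'$ in the case of residuals. A vector is
\emph{normalized} if $\|v\|_L=1$. The matrix case is $V=L=V'=\CC^n$.
Operators are bounded and real-linear, $I$ is the identity or the
embedding $V\subset V'$, and a complex number also stands for
multiplication by it. The letter $C$ denotes constants.

\section{Preliminaries and an exact formula for one step}\label{sec:prelim}
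Apart from smoothness, we use only two properties of $F$, namely
\begin{equation}\label{eq:F}
 F(\alpha v)=\alpha F(v)\quad(\alpha\in\CC\setminus\{0\}),
 \qquad \ip{F(v)}{iv}=0 .
\end{equation}
They also hold for $F(v)=\|v\|_LE'(v/\|v\|_L)$, where $E$ is any
phase-invariant energy of class $C^3$. This is the setting of \cite{HH}.

\begin{lemma}[Phase invariance]\label{lem:inv}
For $v\ne0$, $d\in V$, $\alpha\in\CC\setminus\{0\}$ and $\zeta\in\CC$,
\[
 J(\alpha v)(\alpha d)=\alpha J(v)d,\qquad
 J(v)(\zeta v)=\zeta F(v),\qquad
 \ip{J(v)d}{iv}=\ip{iF(v)}{d}.
\]
\end{lemma}
\begin{proof}
Differentiate the first identity in \eqref{eq:F} with respect to $v$, and
with respect to $\alpha$ at $\alpha=1$. Then differentiate the second
identity and use $\ip{F(v)}{id}=-\ip{iF(v)}{d}$.
\end{proof}

For normalized $v$, let $P_vf:=f-(f,v)v$. This projection acts on both
$V$ and $V'$. We fix an eigenpair $(\lambda_*,v_*)$ with $v_*$ normalized,
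and put
\[
 P_*:=P_{v_*},\quad X:=P_*V,\quad X':=P_*V',\quad
 H:=P_*(J(v_*)-\lambda_*I)|_X:X\to X'.
\]
The eigenpair is \emph{regular} if $H$ is invertible. By
Lemma~\ref{lem:inv}, $J(v_*)=\lambda_*I$ on $\CC v_*$. For matrices,
regularity thus means that $\lambda_*$ has the smallest possible algebraic
multiplicity, two, as an eigenvalue of the real $2n\times2n$ matrix
$J(v_*)$. The eigenpair is \emph{definite} if the form $\ip{H\xi}{\eta}$
is symmetric and coercive on $X$, which implies regularity. If $F$ comes
from an energy, this form is the constrained Hessian $E''(v_*)-\lambda_*I$.

When $(v,v_*)\neq0$, we define the error of $v$ by
\[
 e(v):=\frac{v}{(v,v_*)}-v_*\in X,\qquad e_k:=e(v_k).
\]
It determines a normalized $v$ up to phase. Near $v_*$, its norm is
comparable to $\min_{|\alpha|=1}\|\alpha v-v_*\|$. Convergence always
means $e_k\to0$. If $e_k=0$, the iteration stops and later errors are
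taken to be zero.

A \emph{successor} of a normalized vector $v$ is a normalized $w$ such that
\begin{equation}\label{eq:succ}
 (J(v)-\sigma I)w\in\RR v .
\end{equation}
The step is \emph{well defined} if a successor exists and is unique up to
sign. We then denote its error by $e^+$. This agrees with \eqref{eq:iter}
when $J(v)-\sigma I$ is invertible, and it includes the usual convention
of taking a null vector in the singular case. The successor can be
computed explicitly.

\begin{proposition}[One step]\label{prop:step}
Let $v$ be normalized, and suppose that
$P_v(J(v)-\sigma I):P_vV\to P_vV'$ has an inverse $G$. Put
\[
 r:=r(v),\quad \delta:=p(v)-\sigma,\quad
 N:=\ip{ir}{Gr},\quad D:=\ip{ir}{G(ir)} .
\]
The step is well defined if and only if $\delta-D+iN\neq0$. In that case
the successor is a real multiple of $\zeta v-G(\zeta r)$, where
$\zeta=(\delta-D+iN)/|\delta-D+iN|$.
\end{proposition}
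\begin{proof}
Write $w=\zeta v+d$ with $\zeta\in\CC$ and $d\in P_vV$. By
Lemma~\ref{lem:inv},
\[
 g:=(J(v)-\sigma I)w=\zeta r+\delta\zeta v+(J(v)-\sigma I)d .
\]
We have $g\in\RR v$ exactly when $P_vg=0$ and $\ip{g}{iv}=0$. Since
$r\in P_vV'$, the first condition says that $d=-G(\zeta r)$. By the last
identity of Lemma~\ref{lem:inv}, the second condition then becomes
\[
 0=\delta\im\zeta+\ip{ir}{d}=(\delta-D)\im\zeta-N\re\zeta .
\]
The solutions $\zeta$ form the real line through $\delta-D+iN$ if this
number is nonzero. Otherwise they fill $\CC$.
\end{proof}

The step therefore rotates the phase by $\zeta$. Both $N$ and $D$ are
quadratic in the residual, so for small $\delta$ this rotation need not be
small, however accurate $v$ is. It affects the error because $G$ need not
commute with $\zeta$.

\section{Local convergence with variable shifts}\label{sec:local}
\subsection{First-order behavior, uniformly in the shift}\label{sec:exp}
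The following theorem is the precise form of \eqref{eq:introexp}. For a
regular eigenpair, the set $\Sigma$ may contain an interval around
$\lambda_*$.

\begin{theorem}[Uniform expansion]\label{thm:exp}
Let $\Sigma\subset\RR$ be compact, and suppose that
$G_\sigma:=(H+(\lambda_*-\sigma)I)^{-1}:X'\to X$ exists for every
$\sigma\in\Sigma$. There are $\veps_0,C>0$ with the following property.
For every $\sigma\in\Sigma$ and every normalized $v$ whose error
$e$ satisfies $\|e\|\le\veps_0$, the inverse $G$ in
Proposition~\ref{prop:step} exists, and
\begin{equation}\label{eq:ND}
 |N-\ip{iHe}{G_\sigma He}|+|D-\ip{iHe}{G_\sigma iHe}|\le C\|e\|^3 .
\end{equation}
If the step is well defined, then
\begin{equation}\label{eq:exp}
 \big\|e^+-(\lambda_*-\sigma)G_\sigma e
 -\chi\,(iG_\sigma-G_\sigma i)He\big\|\le C\|e\|^2,
 \qquad \chi:=\frac{N}{\delta-D+iN}.
\end{equation}
\end{theorem}
\begin{proof}
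By Lemma~\ref{lem:inv}, a change of the phase of $v$ does not affect
$e$, $\delta$, $N$, $D$ or $e^+$. We may thus take $v=(v_*+e)/s$, where
$s=(1+\|e\|_L^2)^{1/2}$. Since $r=P_v(F(v)-\lambda_*v)$, we have
\begin{equation}\label{eq:res}
 s\,r=\widehat H(e)e,\qquad
 \widehat H(e):=P_v\int_0^1\big(J(v_*+te)-\lambda_*I\big)\big|_X\,dt .
\end{equation}
The operator $\widehat H(e):X\to V'$ is a $C^1$ function of $e$, and
$\widehat H(0)=H$.

Next consider
\[
 B=B(e,\sigma):=P_v(J(v)-\sigma I)P_v+(I-P_v):V\to V' .
\]
It is a $C^1$ function of $(e,\sigma)$, it is block diagonal with respect
to $P_v$, and it is invertible on the compact set $\{0\}\times\Sigma$.
Hence it is invertible on a neighborhood of that set, and $G$ is the
restriction of $B^{-1}$ to $P_vV'$. In particular,
\begin{equation}\label{eq:NDexact}
 s^2N=\ip{i\widehat H(e)e}{B^{-1}\widehat H(e)e},\qquad
 s^2D=\ip{i\widehat H(e)e}{B^{-1}i\widehat H(e)e}.
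\end{equation}

By Proposition~\ref{prop:step}, the successor is a complex multiple of
$v_*+M_0e$, where $M_0:=I-\bar\zeta B^{-1}\zeta\widehat H(e)$. Therefore
\begin{equation}\label{eq:M}
 e^+=M(e,\sigma,\zeta)e,\qquad
 M(e,\sigma,\zeta):=\big(1+(M_0e,v_*)\big)^{-1}P_*M_0 .
\end{equation}
We now treat $\zeta$ as an independent variable. Then $M$ is of class
$C^1$ near the compact set $\{0\}\times\Sigma\times\{|\zeta|=1\}$. Its
derivative is thus bounded for $\|e\|\le\veps_0$, $\sigma\in\Sigma$ and
$|\zeta|=1$, if $\veps_0$ is small. The same holds for $B^{-1}$ and
$\widehat H$. Hence \eqref{eq:NDexact} gives \eqref{eq:ND}, and
\[
 M(e,\sigma,\zeta)=I-\bar\zeta G_\sigma\zeta H+O(\|e\|)
\]
uniformly in $\sigma$ and $\zeta$. Estimate \eqref{eq:exp} now follows
from the identities
\[
 I-G_\sigma H=(\lambda_*-\sigma)G_\sigma,\qquad
 G_\sigma-\bar\zeta G_\sigma\zeta
 =\frac{\im\zeta}{\zeta}\,(iG_\sigma-G_\sigma i),\qquad
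 \frac{\im\zeta}{\zeta}=\chi. \qedhere
\]
\end{proof}

\begin{remark}[Real problems]\label{rem:real}
For real spaces and real $\alpha$ in \eqref{eq:inv}, the condition
$\ip{g}{iv}=0$ is absent and the successor is a multiple of $v-Gr$. The
same proof gives \eqref{eq:exp} with $\chi=0$. This is the expansion of
\cite{JKM}, written in terms of $e$, with a constant that does not depend
on $\sigma\in\Sigma$.
\end{remark}

\subsection{Convergence factor and convergence order}\label{sec:order}
The new term is small if the shift keeps a suitable distance from the
Rayleigh quotient. For a regular eigenpair and $\omega\in X$ we write
\begin{equation}\label{eq:K}
 K:=i-H^{-1}iH,\qquad N_0(\omega):=\ip{iH\omega}{\omega},\qquad
 D_0(\omega):=\ip{iH\omega}{H^{-1}iH\omega}.
\end{equation}

\begin{corollary}[Residual-corrected shifts]\label{cor:order}
Suppose that $(\lambda_*,v_*)$ is regular.
\begin{itemize}
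\item[(a)] Fix $\tau>0$ and a set $\Sigma$ as in Theorem~\ref{thm:exp}.
For all sufficiently small $e\ne0$ and all $\sigma\in\Sigma$ with
$|p(v)-\sigma|\ge\tau\|r(v)\|$, the step is well defined and
\[
 \|e^+-(\lambda_*-\sigma)G_\sigma e\|\le C\|e\|^2 .
\]
Neither $C$ nor the neighborhood depends on $\sigma$.
\item[(b)] Let $\sigma\ne\lambda_*$ be fixed. Suppose that $G_\sigma$
exists and that $(\lambda_*-\sigma)G_\sigma|_X$ has spectral radius
$\gamma<1$. Then the iteration is locally well defined and convergent,
and $\limsup_k\|e_k\|^{1/k}\le\gamma$.
\item[(c)] Let $\sigma_k=p(v_k)-\tau_k\|r(v_k)\|^a$, where $0<a<2$ and the
$\tau_k$ lie in a fixed compact subset of $\RR\setminus\{0\}$. Then the
iteration is locally well defined and convergent, and
\begin{equation}\label{eq:order}
 \|e_{k+1}\|\le C\|e_k\|^{\min(1+a,\,3-a)} .
\end{equation}
In particular, the convergence is quadratic for $a=1$.
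\item[(d)] Let $\tau_k=\tau$ in {\rm(c)}. The exponent in the one-step
estimate \eqref{eq:order} cannot be increased if $a<1$. It cannot be
increased for $a>1$ either, if $H$ is symmetric and $Hi\ne iH$.
\end{itemize}
\end{corollary}
\begin{proof}
For small $e$, \eqref{eq:res} shows that $\|r\|$ and $\|e\|$ are
comparable. We also have $|p(v)-\lambda_*|\le C\|e\|$ and, by
\eqref{eq:ND}, $|N|+|D|\le C\|e\|^2$. Suppose that $|\delta|$ is at least
a fixed positive multiple of $\|e\|^a$, with $a<2$. For small $e\neq0$ it
follows that $|\delta-D|\ge|\delta|/2$. Hence the step is well defined and
\begin{equation}\label{eq:chismall}
 |\chi|\le C\|e\|^{2-a}.
\end{equation}
Taking $a=1$ proves (a).

In (b), part (a) applies for all small $e\neq0$. For each
$\gamma'\in(\gamma,1)$ there is an equivalent norm in which
$(\lambda_*-\sigma)G_\sigma|_X$ has norm less than $\gamma'$. Small errors
then contract by the factor $\gamma'$, and the claim follows.

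For (c), let $\Sigma$ be a small interval around $\lambda_*$. Insert
\eqref{eq:chismall} and $|\lambda_*-\sigma|\le C(\|e\|+\|e\|^a)$ into
\eqref{eq:exp}. This gives \eqref{eq:order}, whose exponent lies in
$(1,2]$, and convergence follows by induction.

For (d), fix $\omega\neq0$, put $e=\veps\omega$, and let
$\veps\downarrow0$. Then $\veps^{-a}\delta\to c:=\tau\|H\omega\|_{V'}^a\ne0$,
and Theorem~\ref{thm:exp} gives
\[
 \veps^{-1-a}e^+\to c\,H^{-1}\omega\quad(a<1),\qquad
 \veps^{a-3}e^+\to c^{-1}N_0(\omega)K\omega\quad(a>1).
\]
The first limit is nonzero. If $H$ is symmetric, then so is $HK=Hi-iH$,
and $\ip{HK\omega}{\omega}=-2N_0(\omega)$. If $HK\neq0$, we can therefore
choose $\omega$ with $N_0(\omega)\ne0$. Then $K\omega\ne0$, so the second
limit is nonzero too.
\end{proof}

For matrices, the number $\gamma$ in (b) is \eqref{eq:gamma}. For ground
states, (b) is the result of \cite{HH}.

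\begin{remark}[A step-length rule]
For matrix problems, the heuristic in \cite[Section~5.3]{JKM} uses
$\sigma_k=p(v_k)-1/h_k$. Here $h_k$ is proportional to
$\|r'(v_k)r(v_k)\|^{-1/2}$ and is capped at a value $h_{\max}$. By
\eqref{eq:res}, $\|r'(v)r(v)\|=\|H^2e\|+O(\|e\|^2)$. Without the cap, the
rule therefore falls under (c) with $a=1/2$, and it converges locally with
order $3/2$ at regular eigenpairs.
\end{remark}

\section{The Rayleigh quotient as a shift}\label{sec:rqi}
\subsection{The limiting error map}
Throughout this section $\sigma_k=p(v_k)$, so that $\delta=0$. The term
$(\lambda_*-\sigma)G_\sigma e$ is now of second order, whereas $\chi$ need
not be small. The leading behavior is given by
\begin{equation}\label{eq:T}
 T(\omega):=\chi_0(\omega)K\omega,\qquad
 \chi_0(\omega):=-\frac{N_0(\omega)}{D_0(\omega)-iN_0(\omega)} .
\end{equation}
This map is homogeneous of degree one with respect to real scalars. It is
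defined on the open set
$\mathcal U:=\{\omega\in X:D_0(\omega)-iN_0(\omega)\ne0\}$.

\begin{lemma}[Rescaled step]\label{lem:Psi}
Suppose that $(\lambda_*,v_*)$ is regular. There is a $C^1$ map $\Psi$,
defined near $\{0\}\times\mathcal U$ in $\RR\times X$, such that
$\Psi(0,\omega)=T(\omega)$ and the following holds on its domain. For
$\veps\neq0$, the step from $e=\veps\omega$ is well defined and
$e^+=\veps\Psi(\veps,\omega)$.

If the eigenpair is definite, then $\mathcal U=X\setminus\{0\}$. In that
case the step is well defined for all sufficiently small $e\ne0$, and
\begin{equation}\label{eq:Tapprox}
 \|e^+-T(e)\|\le C\|e\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Insert $e=\veps\omega$ and $\sigma=p(v_*+\veps\omega)$ into
\eqref{eq:NDexact}. This shows that $\veps^{-2}(D-iN)$ extends to a $C^1$
function of $(\veps,\omega)$, equal to $D_0(\omega)-iN_0(\omega)$ at
$\veps=0$. Near $\{0\}\times\mathcal U$ this function does not vanish, so
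$\zeta$ also extends to a $C^1$ function. By \eqref{eq:M} we may take
$\Psi(\veps,\omega):=M(\veps\omega,\sigma,\zeta)\omega$.

In the definite case $H^{-1}$ is coercive, so $D_0(e)\ge c\|e\|^2$ with
$c>0$. Since $G_\sigma=H^{-1}+O(\|e\|)$, estimate \eqref{eq:ND} gives
$|N-N_0(e)|+|D-D_0(e)|\le C\|e\|^3$. Hence $D>0$ and
$\chi=\chi_0(e)+O(\|e\|)$ for small $e\ne0$. Now \eqref{eq:Tapprox}
follows from \eqref{eq:exp}.
\end{proof}

We need a norm in which $T$ contracts. It comes from the following normal
form, which is a version of the Takagi factorization.

\begin{lemma}[Normal form]\label{lem:nf}
Suppose that $(\lambda_*,v_*)$ is definite. There is a closed real
subspace $Y$ with $X=Y\oplus iY$, an inner product $[\cdot,\cdot]$ on $Y$,
and a self-adjoint operator $Q\ge I$ on $Y$ with $\|Q\|=\kappa$, such that
\begin{equation}\label{eq:nf}
 \ip{H(x+iy)}{x'+iy'}=[Qx,x']+[y,y']\qquad(x,y,x',y'\in Y).
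\end{equation}
Moreover, $\|x+iy\|_*^2:=[x,x]+[y,y]$ defines an equivalent complex
Hilbert norm on $X$.
\end{lemma}
\begin{proof}
Let $h(\xi,\eta):=\ip{H\xi}{\eta}$ and
$h_0(\xi,\eta):=\frac12(h(\xi,\eta)+h(i\xi,i\eta))$. The form $h_0$ is
coercive and invariant under $i$, so it is the real part of a Hermitian
inner product. Write $h=h_0((I+Z)\cdot,\cdot)$, where $Z$ is self-adjoint
with respect to $h_0$. The form $h-h_0$ changes sign when both arguments
are multiplied by $i$, so $Zi=-iZ$. Hence $i$ interchanges the positive
and negative spectral subspaces of $Z$, and it preserves $\ker Z$.

Let $Y$ be the sum of the positive spectral subspace and the closed real
span of a complex orthonormal basis of $\ker Z$. Then $X=Y\oplus iY$, and
the summands are $h_0$-orthogonal and invariant under $Z$. They are
therefore $h$-orthogonal. For $x\in Y$ we also have
$h(x,x)-h(ix,ix)=2h_0(Zx,x)\ge0$.

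Define $[x,x']:=h(ix,ix')$, and define $Q$ by $[Qx,x']=h(x,x')$. This
gives \eqref{eq:nf}, $Q\ge I$ and
\[
 \|\xi\|_*^2\le h(\xi,\xi)\le\|Q\|\,\|\xi\|_*^2 .
\]
Since $\|i\xi\|_*=\|\xi\|_*$, it follows that $\kappa\le\|Q\|$.
Restricting the supremum in \eqref{eq:Gamma} to $Y$ gives equality.
\end{proof}

\begin{lemma}[Contraction]\label{lem:T}
Suppose that $(\lambda_*,v_*)$ is definite. Then
$\|T(\omega)\|_*\le\Gamma\|\omega\|_*$ for all $\omega\ne0$. Suppose
further that $\xi\in Y$ satisfies $Q\xi=\kappa\xi$ and $\|\xi\|_*=1$, and
put $\omega_t:=(1+it)\xi/\sqrt{1+t^2}$ for $t>0$. Then
\begin{equation}\label{eq:cycle}
 T(\omega_t)=q(t)\,\omega_{\kappa^2/t},\qquad
 q(t):=\frac{(\kappa-1)^2\,t}{\sqrt{(1+t^2)(\kappa^4+t^2)}} .
\end{equation}
Here $q(\kappa^2/t)=q(t)$ and $q(\kappa)=\Gamma$.
\end{lemma}
\begin{proof}
Identify $X'$ with $X$ through the real inner product of $\|\cdot\|_*$.
This identification commutes with $i$, and it turns $H$ into the map
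$x+iy\mapsto Qx+iy$. For $\omega=x+iy$, put $u:=Qx$ and $S:=I-Q^{-1}$.
Then $iH\omega=-y+iu$ and $H^{-1}iH\omega=-Q^{-1}y+iu$. Hence
\begin{equation}\label{eq:coords}
 K\omega=-Sy-iSu,\qquad N_0=[Su,y],\qquad D_0=[u,u]+[Q^{-1}y,y].
\end{equation}
Let $c:=1/\kappa$, $U:=[u,u]$ and $W:=[y,y]$. Since $cI\le Q^{-1}\le I$,
\begin{align*}
 \|K\omega\|_*^2&\le(1-c)^2(U+W), & N_0^2&\le(1-c)^2UW,\\
 \|\omega\|_*^2&\ge c^2U+W, & D_0&\ge U+cW .
\end{align*}
The quantity $|\chi_0|^2=N_0^2/(N_0^2+D_0^2)$ increases with $N_0^2$ and
decreases with $D_0$. Moreover,
\[
 (1-c)^2UW+(U+cW)^2=(U+W)(U+c^2W).
\]
It follows that
\[
 \frac{\|T(\omega)\|_*^2}{\|\omega\|_*^2}
 \le\frac{(1-c)^4\,UW}{(U+c^2W)(c^2U+W)}
 \le\frac{(1-c)^4}{(1+c^2)^2}=\Gamma^2 .
\]
The last inequality uses $(U+c^2W)(c^2U+W)=(1+c^2)^2UW+c^2(U-W)^2$.

Now let $\omega=(x+iy)\xi$ with real numbers $x,y$, and put $u=\kappa x$.
Then \eqref{eq:coords} gives $K\omega=-i(1-c)(u-iy)\xi$, $N_0=(1-c)uy$ and
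$D_0-iN_0=(u-iy)(u+icy)$. Therefore
\begin{equation}\label{eq:Tplane}
 T((x+iy)\xi)=\frac{i(\kappa-1)^2xy}{\kappa^2x+iy}\,\xi
 =\frac{(\kappa-1)^2xy}{\kappa^4x^2+y^2}\,(y+i\kappa^2x)\,\xi .
\end{equation}
This is \eqref{eq:cycle}. The two identities for $q$ follow by
substitution.
\end{proof}

\subsection{The sharp convergence factor}
By \eqref{eq:cycle}, the limiting map has orbits that alternate between
two directions and shrink by a constant factor, much as in the method of
steepest descent \cite{Ak}. We now show that the iteration itself has
such orbits.

\begin{theorem}[Rayleigh quotient shifts]\label{thm:rqi}
Suppose that $(\lambda_*,v_*)$ is definite, let $\kappa$ and $\Gamma$ be
given by \eqref{eq:Gamma}, and let $\sigma_k=p(v_k)$.
\begin{itemize}
\item[(a)] For all sufficiently small $e_0$, the iteration is well
defined and convergent, and
\[
 \|e_{k+1}\|_*\le\Gamma\|e_k\|_*+C\|e_k\|_*^2 .
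\]
If $\kappa>1$, then $\|e_k\|\le C\,\Gamma^k\|e_0\|$. If $\kappa=1$, the
convergence is quadratic.
\item[(b)] Suppose that $\kappa>1$ and that $Hi-iH:X\to X'$ is compact.
For every $q\in(0,\Gamma]$ there are arbitrarily small $e_0$ for which
$q^{-k}\|e_k\|_*$ has a finite positive limit. In particular,
$\|e_{k+1}\|_*/\|e_k\|_*\to q$ and $\|e_k\|^{1/k}\to q$.
\item[(c)] In addition to the assumptions of {\rm(b)}, suppose that the
maximizer in \eqref{eq:Gamma} is unique up to real multiples. Then there
are $q_0>0$ and a nonempty open set $\mathcal C\subset X\setminus\{0\}$,
invariant under multiplication by numbers in $(0,1]$, such that
$e_0\in\mathcal C$ implies $e_k\to0$ and
\[
 \|e_{k+1}\|_*\ge q_0\|e_k\|_*\quad\text{for all }k .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) The one-step estimate follows from \eqref{eq:Tapprox} and
Lemma~\ref{lem:T}. Since $\Gamma<1$, small errors decay geometrically. If
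$\Gamma>0$, the product $\prod_k(1+C\|e_k\|_*/\Gamma)$ is therefore
uniformly bounded. This gives $\|e_k\|\le C\Gamma^k\|e_0\|$.

(b) The operator $K=H^{-1}(Hi-iH)$ is compact, and $Kx=-i(Q-I)x$ for
$x\in Y$ by \eqref{eq:coords}. Thus $Q-I$ is compact, and $\kappa>1$ is
an isolated eigenvalue of $Q$. Let $\xi$ and $\omega_t$ be as in
Lemma~\ref{lem:T}, and choose $t\in(0,\kappa]$ with $q(t)=q$. Two steps
take the error $\veps\omega$ to $\veps\Psi_2(\veps,\omega)$, where
\[
 \Psi_2(\veps,\omega):=\Psi(\veps,\Psi(\veps,\omega)),\qquad
 \Psi_2(0,\omega_t)=q^2\omega_t .
\]
We look for an orbit of the form $e_{2j}=\veps q^{2j}(\omega_t+z_j)$ with
$z_j\to0$. This amounts to solving
\begin{equation}\label{eq:z}
 z_{j+1}=g(\veps q^{2j},z_j),\qquad
 g(\veps,z):=q^{-2}\Psi_2(\veps,\omega_t+z)-\omega_t .
\end{equation}
The map $g$ is of class $C^1$ near $(0,0)$, and $g(0,0)=0$.

We use the Lyapunov--Perron method. By \eqref{eq:T}, $T'(\omega)$ is
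the sum of $\chi_0(\omega)K$ and an operator of finite rank. Hence
$\Lambda:=\partial_zg(0,0)$ is compact. We can thus choose
$\theta\in(q^2,1)$ so that the circle of radius $\theta$ does not meet the
spectrum of $\Lambda$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections
for the inside and the outside of this circle. They are real, since both
parts of the spectrum are symmetric under conjugation. On the space of
sequences in $X$ with norm $\sup_{j\ge0}\theta^{-j}\|f_j\|$, define
\[
 (\mathcal Sf)_j:=\sum_{0\le l<j}\Lambda^{j-1-l}\Pi_-f_l
 -\sum_{l\ge j}\Lambda^{j-1-l}\Pi_+f_l .
\]
The negative powers are taken on the range of $\Pi_+$. By the spectral
radius formula, $\mathcal S$ is bounded. The sequence $z=\mathcal Sf$
solves $z_{j+1}=\Lambda z_j+f_j$.

Put $f_j(z):=g(\veps q^{2j},z_j)-\Lambda z_j$. Choose $\eta>0$ such that
$\|\partial_zg-\Lambda\|\le1/(2\|\mathcal S\|)$ whenever both arguments of
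$g$ have size at most $\eta$. For $0<\veps\le\eta$, the map
$z\mapsto\mathcal Sf(z)$ then has Lipschitz constant $1/2$ on the ball of
radius $\eta$ in the sequence space. Since $q^2<\theta$, the sequence
$f(0)$ has norm $O(\veps)$. For small $\veps$ the map therefore sends the
ball into itself, and its fixed point solves \eqref{eq:z} with $z_j\to0$.
For the corresponding orbit,
\[
 q^{-2j}e_{2j}\to\veps\,\omega_t,\qquad
 q^{-2j-1}e_{2j+1}\to\veps\,\omega_{\kappa^2/t}.
\]
Hence $q^{-k}\|e_k\|_*\to\veps$.

(c) Every eigenvector of $Q$ for $\kappa$ is a maximizer in
\eqref{eq:Gamma}, so this eigenvalue is simple. On the orthogonal
complement $Y_2$ of $\xi$ in $Y$ we thus have $Q\le\kappa_2I$ with
$1\le\kappa_2<\kappa$. The spaces $\CC\xi$ and $X_2:=Y_2\oplus iY_2$ are
invariant under $K$ and $i$. Let $\|\omega\|_H^2:=\ip{H\omega}{\omega}$.
For $\omega=x+iy\in X_2$, formula \eqref{eq:coords} and
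$QS^2=(Q-I)^2Q^{-1}$ give
\begin{equation}\label{eq:K2}
 \|K\omega\|_H^2=[QS^2y,y]+[QS^2Qx,x]
 \le\frac{(\kappa_2-1)^2}{\kappa_2}\|\omega\|_H^2 .
\end{equation}

Consider the errors whose component in $\CC\xi$ lies in the open first
quadrant. They have smooth coordinates $(\veps,t,z)$ given by
$e=\veps(\omega_t+z)$, where $\veps,t>0$ and $z\in X_2$. Write
\[
 \Psi_2(\veps,\omega_t+z)=m\,(\omega_{\hat t}+\hat z).
\]
Two steps then map $(\veps,t,z)$ to $(m\veps,\hat t,\hat z)$. The functions
$m,\hat t,\hat z$ are of class $C^1$ near each point $(0,t,0)$, where they
take the values $q(t)^2,t,0$. The component of $T(T(\omega))$ in $X_2$, for
$\omega=\omega_t+z$, is $\chi_0(T(\omega))K\chi_0(\omega)Kz$. Hence
\[
 \partial_z\hat z(0,t,0)
 =q(t)^{-2}\chi_0(\omega_{\kappa^2/t})\,K\,\chi_0(\omega_t)\,K|_{X_2}.
\]
From \eqref{eq:coords} we have
$\chi_0(\omega_t)=-(\kappa-1)t/(\kappa^2+t^2/\kappa-i(\kappa-1)t)$. As
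$t\downarrow0$, it follows that
\[
 \frac{\chi_0(\omega_t)}t\to-\frac{\kappa-1}{\kappa^2},\qquad
 \frac{\chi_0(\omega_{\kappa^2/t})}t\to-\frac{\kappa-1}{\kappa},\qquad
 \frac{q(t)}t\to\frac{(\kappa-1)^2}{\kappa^2}.
\]
Thus $\partial_z\hat z(0,t,0)$ converges in norm to
$\kappa(\kappa-1)^{-2}K^2|_{X_2}$. By \eqref{eq:K2}, this limit has norm
less than one with respect to $\|\cdot\|_H$. Fix $t_*>0$ so small that the
same holds for $\partial_z\hat z(0,t_*,0)$.

By the mean value inequality there are $\nu\in(0,1)$ and $\eta>0$ such that
\[
 m\le\nu,\qquad \|\hat z\|_H\le\nu\|z\|_H+C\veps,\qquad
 |\hat t-t|\le C(\veps+\|z\|_H)
\]
on the box where $\veps$, $|t-t_*|$ and $\|z\|_H$ are less than $\eta$.
After decreasing $\eta$, continuity also ensures that both single steps
have an error quotient of at least $q_0:=q(t_*)/2$ in the norm
$\|\cdot\|_*$. Let $(\veps_j,t_j,z_j)$ be the coordinates of $e_{2j}$. As
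long as the earlier ones lie in the box,
\[
 \veps_j\le\nu^j\veps_0,\qquad
 \|z_j\|_H\le\nu^j\|z_0\|_H+Cj\nu^{j-1}\veps_0,\qquad
 |t_j-t_0|\le C(\veps_0+\|z_0\|_H),
\]
with constants independent of $j$. By induction, an orbit that starts in a
sufficiently small box of the same shape never leaves the original one.
The smaller box defines $\mathcal C$.
\end{proof}

\subsection{Comparison with linear and real problems}
The following points relate Theorem~\ref{thm:rqi} to the familiar theory.
\begin{itemize}
\item For a constant Hermitian $A$, the operator $H$ commutes with $i$.
The second term in \eqref{eq:introexp} then vanishes.
\item For real problems solved in real arithmetic, that term is also
absent, by Remark~\ref{rem:real}. Rayleigh quotient shifts then give
quadratic convergence when $H$ is invertible.
\item Suppose that the eigenpair is definite and that $Hi-iH$ is compact.
Then Rayleigh quotient shifts give superlinear convergence from all nearby
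starting vectors if and only if $\kappa=1$, that is, $Hi=iH$.
\item The number $\Gamma$ is a worst-case factor. Arbitrarily small
factors also occur, so the theorem is compatible with rapid convergence
in individual computations.
\end{itemize}

\subsection{Illustration with two unknowns}
The effects above can be seen by hand for
\[
 A(v)=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}
 +\frac{\beta}{|v_1|^2+|v_2|^2}
 \begin{pmatrix}|v_1|^2&0\\0&|v_2|^2\end{pmatrix},\qquad\beta>0 .
\]
The vectors $v_\pm=(1,\pm1)^T/\sqrt2$ are eigenvectors, with eigenvalues
$\beta/2\mp1$. For $v_*=v_\pm$, identify $X=\CC v_\mp$ with $\CC$. Then
\[
 H(x+iy)=(\beta\pm2)x\pm2iy .
\]
The eigenpair of $v_+$ is definite, with $\kappa=1+\beta/2$, and all parts
of Theorem~\ref{thm:rqi} apply. For $\beta=2$ we have $\Gamma=1/5$, and
\eqref{eq:Tplane} gives $T(1+2i)=(1+2i)/5$.

Definiteness cannot be replaced by regularity in
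Theorem~\ref{thm:rqi}(a). Take $v_*=v_-$ and $\beta=4$. Then
$H\omega=2\bar\omega$ and $K\omega=2i\omega$. For $\omega=x+iy$ we get
$N_0=4xy$ and $D_0-iN_0=-2\omega^2$, so
\[
 T\big(\veps\exp(i\vartheta)\big)
 =2\veps\sin(2\vartheta)\exp\big(i(\pi/2-\vartheta)\big).
\]
Write $e_k=\veps_k\exp(i\vartheta_k)$, and let $\eta>0$ be small. As long
as $\veps_k\le\eta$ and $|\vartheta_k-\pi/4|\le\pi/12$,
Lemma~\ref{lem:Psi} gives
\[
 \veps_{k+1}\ge\tfrac32\veps_k,\qquad
 |\vartheta_{k+1}-\pi/4|\le|\vartheta_k-\pi/4|+C\veps_k .
\]
These $\veps_k$ sum to at most $3\eta$. Choose $\eta$ with
$3C\eta\le\pi/12$. Then every orbit with $\vartheta_0=\pi/4$ and
$0<\veps_0\le\eta$ leaves the ball of radius $\eta$. Thus $v_-$ is unstable
for Rayleigh quotient shifts. By Corollary~\ref{cor:order}(c), subtracting
the residual norm makes the iteration locally quadratically convergent to
the same eigenvector.

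\section{Consequences for the Gross--Pitaevskii equation}\label{sec:gpe}
Let $\DD\subset\RR^d$ be a bounded domain with $d\in\{2,3\}$. Take
$V=H^1_0(\DD;\CC)$, $L=L^2(\DD;\CC)$ and
\begin{equation}\label{eq:gpe}
 A(v)=-\tfrac12\Delta-i\Omega(x_2\partial_1-x_1\partial_2)
 +V_{\rm ext}+b\,\frac{|v|^2}{\|v\|_L^2}.
\end{equation}
Here $V_{\rm ext}$ is real and bounded, $\Omega\in\RR$ and $b>0$. The map
$F$ is smooth, because $V$ embeds into $L^4(\DD)$.

To estimate $\kappa$ for $d=2$, we use the balancing lemma of Hersch
\cite{He}. It states that every absolutely continuous probability measure
on the unit sphere in $\RR^3$ is carried by some M\"obius transformation to
a measure with center of mass zero. Up to a subsequent rotation, a M\"obius
transformation is a translation and a dilation in stereographic
coordinates. Hence, for each probability density $\rho$ on $\RR^2$, there
are $x_0\in\RR^2$ and $\ell>0$ such that the functions
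\begin{equation}\label{eq:hersch}
 (f_1,f_2,f_3)(x):=
 \frac{\big(2\ell(x-x_0),\ |x-x_0|^2-\ell^2\big)}{|x-x_0|^2+\ell^2}
\end{equation}
satisfy $\int f_j\rho=0$ for $j=1,2,3$.

\begin{theorem}[Worst-case factor for the GPE]\label{thm:gpe}
At every definite eigenpair of \eqref{eq:gpe}, the operator $Hi-iH$ is
compact and $\kappa>1$. The worst-case local convergence factor for
Rayleigh quotient shifts is therefore exactly $\Gamma\in(0,1)$. If $d=2$,
then
\begin{equation}\label{eq:kappab}
 \kappa\ge1+\frac{3b}{8\pi}.
\end{equation}
\end{theorem}
\begin{proof}
The derivative of $\|v\|_L^2$ at $v_*$ vanishes on $X$, so
\begin{equation}\label{eq:Hgpe}
 H\xi=P_*\big((A(v_*)-\lambda_*I)\xi+2b\re(\bar v_*\xi)\,v_*\big).
\end{equation}
The first term commutes with $i$. The second is bounded from $L^4(\DD)$ to
$V'$, and the embedding $V\subset L^4(\DD)$ is compact. Hence $Hi-iH$ is
compact.

Let $\rho:=|v_*|^2$, and let $f$ be a smooth real function on $\RR^d$ with
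$\int f\rho=0$. Then $\xi:=fv_*$ belongs to $X$. By the product rule,
\[
 \ip{(A(v_*)-\lambda_*I)\xi}{\xi}
 =\ip{(A(v_*)-\lambda_*I)v_*}{f^2v_*}+\frac12\int|\nabla f|^2\rho .
\]
The rotation term adds nothing to the last integral, since its
contribution from derivatives of $f$ is purely imaginary. The first term
on the right is zero. From \eqref{eq:Hgpe} we thus obtain
\[
 \ip{H(i\xi)}{i\xi}=\frac12\int|\nabla f|^2\rho,\qquad
 \ip{H\xi}{\xi}=\frac12\int|\nabla f|^2\rho+2b\int f^2\rho^2 .
\]
The definition of $\kappa$ now gives
\begin{equation}\label{eq:test}
 4b\int f^2\rho^2\le(\kappa-1)\int|\nabla f|^2\rho .
\end{equation}
The choice $f=x_1-\int x_1\rho$ shows that $\kappa>1$. Parts (a) and (b)
of Theorem~\ref{thm:rqi} then identify the worst-case factor.

For $d=2$, extend $\rho$ by zero and use the functions
\eqref{eq:hersch}. With $g:=\ell^2/(|x-x_0|^2+\ell^2)$, we have
\[
 \sum_jf_j^2=1,\qquad \sum_j|\nabla f_j|^2=\frac{8g^2}{\ell^2},\qquad
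 f_3=1-2g,\qquad \int_{\RR^2}g^4=\frac{\pi\ell^2}{3}.
\]
Put $m:=\int g^2\rho$. Since $\int f_3\rho=0$, we have $\int g\rho=1/2$.
The Cauchy--Schwarz inequality gives both $m\ge1/4$ and
$m^2\le(\pi\ell^2/3)\int\rho^2$. Summing \eqref{eq:test} over the three
functions, we find
\[
 4b\int\rho^2\le(\kappa-1)\frac{8m}{\ell^2}
 \le(\kappa-1)\frac{32m^2}{\ell^2}
 \le(\kappa-1)\frac{32\pi}{3}\int\rho^2 .
\]
This proves \eqref{eq:kappab}.
\end{proof}

The planar example in \cite{JKM} has $b=200$. At any definite eigenpair of
that continuous problem, \eqref{eq:kappab} gives $\kappa>24.8$, and hence
$\Gamma>0.91$. At the same eigenpair, the shift $p(v_k)-\|r(v_k)\|$ gives
quadratic convergence.

\section{Concluding remarks}
For phase-invariant problems, the fixed-shift factor \eqref{eq:gamma}
cannot be extrapolated to shifts that follow the Rayleigh quotient. The
step can then rotate the phase by an angle that is not small, and this
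changes the error to first order. The uniform expansion accounts for the
rotation. It yields the factor $(\kappa-1)^2/(\kappa^2+1)$ at definite
eigenpairs, and a quadratically convergent choice of shift at regular ones.

All convergence results here are local. We have not determined the
convergence factor for almost every starting vector. Regularity also
excludes eigenvectors that break a further continuous symmetry, such as
vortex lattices in a radially symmetric trap.

\end{document}
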